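# Optimizing the Preconditioner Without a Tracker: Nonsmooth Nonconvex Descent Needs Condition Number Θ(L/ε)

Claude

*Autonomous unpublished manuscript*

## Abstract

On smooth objectives, gradient descent converges with any sequence of well-conditioned preconditioners and suitable step sizes. We determine what happens when the objective is only $L$-Lipschitz. We study randomized methods $x_{t+1}=x_t-P_t\nabla f(x_t)$, where $P_t$ is positive definite with condition number at most $\kappa$ and may depend on the whole history and on line-search comparisons. We prove that such methods can find a $(\delta,\varepsilon)$-Goldstein stationary point in a dimension-free number of steps if and only if $\kappa\gtrsim L/\varepsilon$. Above this threshold, polynomially many steps suffice. Below it, no finite bound exists, even with exact gradients. We also give two black-box reductions to static regret that use neither function values nor a gradient tracker. The first shows that hypergradient descent succeeds when $\kappa\gtrsim L^2/\varepsilon^2$. The second shows that if the sign of the step may be reversed, then every $\kappa>1$ suffices, even with stochastic gradients.

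## 1 Introduction

Modern optimizers modify the gradient in two ways. They average it over time, and they multiply it by a preconditioner. Hu and Simchi-Levi (2026) combine the two in an online-to-nonconvex conversion, in which an online learner selects a matrix that multiplies a moving average of past gradients, called the tracker. Their guarantees depend on the static regret against the identity. A learner that always plays the identity therefore attains the same rates. In their nonsmooth result, convergence comes from the tracker, whose memory grows like $1/\varepsilon^2$.

This leaves open what the preconditioner itself can do:

> *Can preconditioning replace the tracker in nonsmooth nonconvex optimization, and how ill-conditioned must the preconditioner be?*

A bound on the condition number is equivalent to the classical angle condition, which keeps the angle between the step and the negative gradient away from $90^\circ$. The question is thus about the reach of descent methods in general.

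We answer it up to universal constants. Let $\varepsilon^\star(\kappa)$ be the infimum of the accuracies that methods with condition number $\kappa$ can guarantee in a number of steps independent of the dimension. For every radius $\delta\le M/(2L)$, where $M$ is the initial gap, Theorems 6.1 and 8.1 give

$$
\frac{L}{320\,\kappa}\;\le\;\vareps^\star(\kappa)\;\le\;\frac{12800\,L}{\kappa}.
$$

The lower bound allows unlimited memory and randomization, and steps of arbitrarily small length. The threshold is also smaller than the natural guess. Following the Goldstein descent direction can require $\kappa\asymp L^2/\varepsilon^2$. Our algorithm saves a square root by first climbing to a point where the gradient is more favorable.

We then return to static regret. Theorem 7.1 gives a reduction in which the learner is indispensable, since it must compete with ill-conditioned matrices. Theorem 7.2 shows that the lower bound depends on the sign of the step.

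| Allowed steps | Condition number | Dimension-free guarantee |
|---|---|---|
| $-P_t\nabla f(x_t)$, with comparisons | $\kappa<L/(320\varepsilon)$ | none (Theorem 8.1) |
| $-P_t\nabla f(x_t)$, with comparisons | $\kappa\gtrsim L/\varepsilon$ | polynomial (Theorem 6.1) |
| $-P_t\nabla f(x_t)$, gradients only | $\kappa\gtrsim L^2/\varepsilon^2$ | polynomial (Theorem 7.1) |
| $\pm P_t\cdot$(stochastic gradient) | any fixed $\kappa>1$ | polynomial (Theorem 7.2) |

## 2 Related Work

**Nonsmooth nonconvex optimization.** Zhang et al. (2020) and Davis et al. (2022) gave dimension-free bounds for the stationarity notion of Goldstein (1977). Cutkosky et al. (2023) obtained the optimal stochastic rate by online-to-nonconvex conversion, and Zhang and Cutkosky (2024) related this conversion to momentum. Kornowski (2026b) studies the unrestricted oracle complexity. Deterministic methods have no dimension-free guarantee (Jordan et al., 2023; see also Kornowski, 2026a), and subgradient dynamics can be pathological (Daniilidis and Drusvyatskiy, 2020). These negative results do not cover randomized preconditioned methods.

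**Descent methods and variable metrics.** The angle condition underlies the smooth convergence theory of Zoutendijk (1970). Lewis and Overton (2013) observed that BFGS works well on nonsmooth problems while its matrices become very ill-conditioned. Curtis et al. (2020) proved convergence for variable-metric methods combined with bundles or gradient sampling. We know of no earlier theorem relating the attainable Goldstein accuracy to the condition number.

**Preconditioner optimization.** Hypergradient descent (Almeida et al., 1999; Baydin et al., 2018) has been analyzed through regret for smooth objectives (Gao et al., 2025; Zhang et al., 2026). The closest work is Hu and Simchi-Levi (2026). Theorem 7.1 uses their linear loss, with the latest gradient in place of the tracker.

**Borrowed techniques.** Algorithm 1 uses the minimum-norm update of Wolfe (1975) and Zhang et al. (2020). Theorem 7.1 uses the exponential scaling of Zhang and Cutkosky (2024). Theorem 7.2 simulates the conversion of Cutkosky et al. (2023). Its sampler is inspired by curve perturbations in Lipschitz differentiability theory (Lindenstrauss, Preiss and Tišer, 2012). The lower bound hides a descent direction as in Jordan et al. (2023), using a random embedding as in Carmon et al. (2020).

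## 3 Notations and Paper Structure

Vector norms are Euclidean unless marked otherwise. We write $\hat g=g/\|g\|$, with $\hat 0=0$, and $t_+=\max\{t,0\}$. The symbols $\gtrsim$, $\asymp$ and $O(\cdot)$ hide universal constants unless stated otherwise.

Section 4 defines the model. Sections 5 and 6 present the algorithm that attains the threshold. Section 7 gives the reductions to static regret, and Section 8 gives the lower bound. Complete proofs are in the appendices.

## 4 Problem Setup

**Assumption 4.1.** The function $f:\mathbb R^d\to\mathbb R$ is differentiable, $\|\nabla f\|\le L$ everywhere, and $f(x_1)-\inf f\le M$ at the initial point $x_1=0$.

Such a function is Lipschitz, so it is the integral of its derivative along every segment.

**Definition 4.2.** Let
$$
\|\nabla f(x)\|_\delta=\operatorname{dist}\big(0,\operatorname{conv}\{\nabla f(y):\|y-x\|\le\delta\}\big).
$$
The point $x$ is $(\delta,\varepsilon)$-stationary if $\|\nabla f(x)\|_\delta\le\varepsilon$.

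**Definition 4.3.** Let $\gamma\in(0,1]$. At step $t$, a *$\gamma$-descent method* receives $g_t=\nabla f(x_t)$. It may ask one comparison "is $f(x)-f(x')\le c$?", for any $x,x',c$. It then moves to $x_{t+1}=x_t+\Delta_t$, where
$$
\langle -g_t,\Delta_t\rangle\ge\gamma\|g_t\|\|\Delta_t\|. \tag{1}
$$
All choices, including the output, are measurable functions of a random seed and the previous answers. Zero steps are allowed, and $f$ need not decrease.

By Lemma A.1, when $g_t\ne0$ the nonzero steps satisfying (1) are exactly the vectors $-Pg_t$ with $P\succ0$ of condition number at most $\kappa$, where
$$
\gamma=\frac{2\sqrt\kappa}{1+\kappa},\qquad\text{so that}\qquad \frac1\kappa\le\gamma^2\le\frac4\kappa. \tag{2}
$$
If $g_t=0$, the method has already found a stationary point.

## 5 Algorithm

Rescale so that $L=1$, and let $0<\varepsilon\le1$. The algorithm maintains a unit vector $w$ that is positively correlated with the gradients it has collected. It would like to move by $-rw$. Condition (1) may force it to add a sideways displacement of length about $\gamma r$ along the negative gradient.

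If $f$ rises along this sideways direction at average slope $O(\gamma)$, the displacement costs $O(\gamma^2r)$. This is smaller than the gain of order $\varepsilon r$ once $\gamma^2\ll\varepsilon$.

If $f$ rises faster, the algorithm climbs the slope until the gradient is sufficiently correlated with the outward direction. From there, (1) allows a jump to any point close to where the climb began. The algorithm uses this jump to advance along $-w$ with no sideways displacement.

The parameters are
$$
\gamma=\sqrt{\frac{\varepsilon}{3200}},\quad n=\Big\lceil \frac{512}{(\varepsilon\gamma)^3}\Big\rceil,\quad r=\frac{\delta}{2n},\quad s=2\gamma r,\quad \ell=\gamma^3r,\quad h=\frac{\varepsilon\gamma^4r}{16}.
$$
Every move uses a fresh $\xi\sim\mathrm{Unif}[0,1]$, and $\hat g(p)$ denotes the normalized gradient at $p$.

**Algorithm 1 (Climb and return).** The algorithm runs in phases of $n$ rounds. A phase starts at the current point $x^\circ$, with $\mathcal S=\{\nabla f(x^\circ)\}$. A round that starts at $x$ proceeds as follows.

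1. Let $\bar g$ be the minimum-norm point of $\operatorname{conv}\mathcal S$. If $\|\bar g\|\le\varepsilon$, output $x^\circ$ and stop. Otherwise set $w=\bar g/\|\bar g\|$ and $e=-\hat g(x)$.
2. *Direct round.* If $f(x+se)-f(x)\le200\gamma s$, move to $x+se-\xi rw$.
3. *Climbing round.* Otherwise:
   - Find $H\in\{s,s/2,s/4,\dots\}$ with $H\ge100\gamma s$ and $f(x+He)-f(x+He/2)>50\gamma H$. Move to $p=x+He/2$ and set $\Lambda=0$.
   - Write $\nu(p)=(p-x)/\|p-x\|$. Call $p$ *steep* if $\langle\hat g(p),\nu(p)\rangle>3\gamma$.
   - While $p$ is not steep and $\Lambda<H/2$, move $p$ by $\xi h(\nu(p)-6\gamma\hat g(p))$ and add $\xi h$ to $\Lambda$.
   - If the final $p$ is steep, move to $x-\xi\ell w$.
4. Add the gradient at the current point to $\mathcal S$.

Each comparison is paired with a zero step.

## 6 Theoretical Guarantee

**Theorem 6.1.** Suppose that Assumption 4.1 holds, $\delta>0$ and $0<\varepsilon\le L$. Algorithm 1 is a $\gamma$-descent method with $\gamma^2=\varepsilon/(3200L)$, and its steps have length at most $\delta$. It stops almost surely and outputs a $(\delta,\varepsilon)$-stationary point. Its expected number of steps is
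$$
O\Big(\Big(1+\frac{M}{\delta L}\Big)\Big(\frac L\varepsilon\Big)^{19/2}\Big).
$$

By (2), condition number $12800L/\varepsilon$ suffices.

**Proof sketch.** A climb finds a steep point with high probability, because otherwise $f$ could not have risen as much as the comparison showed. Each round then either lowers $f$ in expectation or has a chance of finding a gradient that is poorly correlated with $w$. A phase contains only $O(L^2/\varepsilon^2)$ such gradients, so the decrease dominates. The full proof is in Appendix B.

## 7 From Tracker-Free Optimization to Static Regret Minimization

The reductions in this section use no comparisons. Each runs $K$ windows of $N$ rounds and restarts an online convex optimization algorithm $\mathcal A$ in every window. We write $\mathscr R_N$ for a bound on the expected static regret in a window, conditional on the preceding history, against each fixed comparator of the stated form.

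### 7.1 Learning an ill-conditioned preconditioner

**Algorithm 2.** The learner picks $U_t$ with $\kappa^{-1}I\preceq U_t\preceq I$. Draw $\xi_t\sim\mathrm{Exp}(1)$ and set
$$
x_{t+1}=x_t-\eta\,\xi_tU_tg_t,\qquad \eta=\frac{\delta}{2LN}.
$$
Reveal the loss $L_t(U)=-\langle g_{t+1},Ug_t\rangle$. Output the first point $\hat x$ of a uniformly random window.

**Theorem 7.1.** Suppose that Assumption 4.1 holds. With comparators $\kappa^{-1}I+(1-\kappa^{-1})uu^\top$, $\|u\|\le1$, Algorithm 2 satisfies
$$
\mathbb E\|\nabla f(\hat x)\|_\delta^2\le\frac{L^2}{\kappa}+\frac{\mathscr R_N}{N}+\frac{2L^2}{N}+\frac{2ML}{\delta K}.
$$

Online gradient descent started at $\kappa^{-1}I$ has $\mathscr R_N\le L^2\sqrt N$. With this learner, Algorithm 2 is projected hypergradient descent. For $\kappa\ge2L^2/\varepsilon^2$, it reaches accuracy $\varepsilon\le L$ in $O((1+M/(\delta L))(L/\varepsilon)^6)$ steps.

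### 7.2 Reversing the sign of the step

Now suppose that the oracle is conditionally unbiased with variance at most $\sigma^2$. We assume that it returns exactly $0$ only where $\nabla f=0$, in which case we stop and output that point. A *signed step* is $\pm Ps$, where $s$ is the latest oracle answer and $P\succ0$ has condition number at most $\kappa$. Fix $\kappa>1$ and put $\vartheta=(\kappa-1)/(\kappa+1)$.

The conversion of Cutkosky et al. (2023) needs a gradient at a random point of a prescribed segment. Signed steps can approach such a point. Approaching it is not enough, because $\nabla f$ has no modulus of continuity. We instead bend the segment at many scales, until it consists almost entirely of pieces that signed steps can hit exactly.

**Procedure** $\mathrm{SAMPLE}(a_0,e)$, with $\|e\|\le1$ and parameters $\eta>0$ and $0<\beta\le\vartheta/5$. Set
$$
b_0=a_0+\eta e,\qquad r_k=2^{-k}(1-\beta)^k\eta,\qquad \ell_k=\beta r_k.
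$$
Draw $J\ge0$ with $\mathbb P(J=k)=\beta(1-\beta)^k$. For $k=0,\dots,J$:

1. Use Lemma C.1 to move to a point $x$ within $\ell_k$ of $c_k=(a_k+b_k)/2$. With $s$ the oracle answer at $x$, set $q_k=x-\ell_k\hat s/\vartheta$.
2. If $k=J$, move to a uniform point $y$ of $[q_k-\ell_ke/2,\ q_k+\ell_ke/2]$ and return the oracle answer at $y$.
3. Otherwise let $[a_{k+1},b_{k+1}]$ be $[a_k,\ q_k-\ell_ke/2]$ or $[q_k+\ell_ke/2,\ b_k]$, chosen by a fair coin.

**Algorithm 3.** Set $\eta=\delta/(2N)$ and $\bar x_1=x_1$. In round $i$, the learner picks $v_i$ in the unit ball. Obtain $s_i=\mathrm{SAMPLE}(\bar x_i,-v_i)$, reveal the loss $v\mapsto-\langle s_i,v\rangle$, and set $\bar x_{i+1}=\bar x_i-\eta v_i$. Output the first point $\hat x=\bar x_i$ of a uniformly random window.

**Theorem 7.2.** Suppose that Assumption 4.1 holds. Every move of Algorithm 3 is a signed step. With comparators in the unit ball,
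$$
\mathbb E\|\nabla f(\hat x)\|_\delta\le\frac{4L\sqrt\beta}{\vartheta}+\frac{\mathscr R_N}{N}+\frac{2M}{\delta K}.
$$
For $\varepsilon\le\min\{L,M/\delta\}$, online gradient descent gives expected accuracy $\varepsilon$ within
$$
O\Big(\frac{M(L^2+\sigma^2)L^2}{\vartheta^4\,\delta\,\varepsilon^5}\log\frac{2L}{\vartheta\varepsilon}\Big)
$$
expected steps.

## 8 Lower Bounds: Ill-Conditioning Is Unavoidable for Descent Methods

**Theorem 8.1.** Fix $\gamma\in(0,1]$, $L,M,R>0$, $\alpha\in(0,1)$ and $T\in\mathbb N$. There are a dimension $d$ and a distribution over $C^\infty$ functions on $\mathbb R^d$ satisfying Assumption 4.1 with the following property.

Run any $\gamma$-descent method for $T$ steps of length at most $R$, and let it output a point $\hat x$ with $\|\hat x\|\le TR$. With probability at least $1-\alpha$, every $x\in\{x_1,\dots,x_{T+1},\hat x\}$ satisfies
$$
\|\nabla f(x)\|_{M/(2L)}\ge\frac{\gamma^2L}{320}.
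$$

The bound $R$ is arbitrary and only has to be fixed before the dimension. By (2), the accuracy floor is at least $L/(320\kappa)$, which matches Theorem 6.1.

The proof allows each comparison to be replaced by an arbitrary bit of information about $f$. It therefore covers Armijo and Wolfe line searches with a bounded number of trials, provided that trial points are used only through their acceptance tests. It also covers RMSProp with damping constant $\epsilon_0$, for which $\kappa\le1+L/\epsilon_0$.

**Proof sketch.** The hard function is a minimum of many valleys, each with a *deadline* $a$. In valley $a$, the function decreases as a coordinate $\tau$ increases, until $\tau$ reaches $a$. After that, the gradient would reveal a hidden coordinate $z$ along which real progress is possible.

Each valley has its own block of coordinates, and (1) forces every step to move in the block of the current valley. This movement has two effects. It makes later valleys attractive quickly enough that $\tau$ never reaches the current deadline. It also penalizes earlier valleys, so the method cannot return to them and exploit directions it has learned. The method may try to cancel these coordinates, but when they become small the gradient changes so that (1) forces them to grow again.

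The time left before the current deadline can therefore at most halve in each step, up to discretization, and $z$ is never revealed. The full proof is in Appendix D.

## 9 Discussion

Preconditioning can replace the tracker on Lipschitz objectives. For descent methods, the necessary and sufficient condition number is $\Theta(L/\varepsilon)$.

Several questions remain. Without comparisons, our results place the threshold only between $L/\varepsilon$ and $L^2/\varepsilon^2$. Our polynomial rates are slower than the $\delta^{-1}\varepsilon^{-3}$ rate of unrestricted methods, and Algorithm 3 uses exponentially small steps. Finally, the lower bound uses $d=\exp(O(T^2))$ when the other parameters are fixed. It excludes dimension-free guarantees but does not determine the dependence on $d$.

## A Mathematical Tools

**Lemma A.1.** Let $g\ne0$ and $\vartheta=(\kappa-1)/(\kappa+1)$. For $v\ne0$, the following are equivalent:

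1. $v=Pg$ for some $P\succ0$ of condition number at most $\kappa$.
2. $v=\lambda(\hat g+e)$ for some $\lambda>0$ and $\|e\|\le\vartheta$.
3. $\langle\hat g,\hat v\rangle\ge2\sqrt\kappa/(1+\kappa)$.

*Proof.* The matrices in statement 1 are the positive multiples of $I+E$, with $E$ symmetric and $\|E\|_{\rm op}\le\vartheta$. Every $e$ with $\|e\|\le\vartheta$ equals $E\hat g$ for such an $E$: take $\|e\|$ times a reflection or the identity. This proves that 1 and 2 are equivalent. The ball of radius $\vartheta$ around $\hat g$ generates a cone whose half-angle has cosine $\sqrt{1-\vartheta^2}=2\sqrt\kappa/(1+\kappa)$. ∎

**Lemma A.2.** For every $x$, there is $u$ with $\|u\|\le1$ such that $\langle\nabla f(y),u\rangle\ge\|\nabla f(x)\|_\delta$ whenever $\|y-x\|\le\delta$.

*Proof.* Normalize the minimum-norm point of the closed convex hull of these gradients. ∎

We also use the standard bound for projected online gradient descent (Zinkevich, 2003). Suppose that it starts within distance $1$ of a fixed comparator and that the loss gradients have second moment at most $G^2$. With step size $1/(G\sqrt N)$, its expected regret is at most $G\sqrt N$.

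## B Proofs in Section 6

Throughout this appendix, $L=1$ and $\theta=3\gamma$. Note that $\gamma\le1/56$.

**Lemma B.1.** The number $H$ in a climbing round exists, and every move satisfies (1). Each round stays within $2r$ of its starting point.

*Proof.* Suppose that no admissible $H$ exists. The increments over dyadic $H\ge100\gamma s$ then sum to at most $100\gamma s$. The remaining initial interval has length less than $100\gamma s$. Hence $f(x+se)-f(x)\le200\gamma s$, a contradiction.

We check (1) for each kind of move, with $g$ the gradient at its starting point.

- *Direct move.* Since $g\in\mathcal S$, we have $\langle g,w\rangle>0$. Thus $\langle-\hat g,se-\xi rw\rangle\ge s\ge\gamma(s+r)$.
- *Move to $x+He/2$.* This follows the negative gradient.
- *Climbing move.* The direction $v=\nu-2\theta\hat g$ starts at a point that is not steep. If $g\ne0$, then $\langle-\hat g,v\rangle\ge\theta\ge\gamma\|v\|$.
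- *Return.* Climbing moves have $\langle v,\nu\rangle>0$, so $\varrho=\|p-x\|$ is at least $H/2\ge100\gamma^2r$. Hence $\ell\le\gamma\varrho$. The move $\Delta=-\varrho\nu-\xi\ell w$ satisfies $\langle-\hat g,\Delta\rangle\ge\theta\varrho-\ell\ge2\gamma\varrho\ge\gamma\|\Delta\|$.

Finally, $h\le H/8$, so $\Lambda\le H$ throughout a climb. A climb therefore stays within $H/2+(1+2\theta)H\le2s\le r$ of $x$. A direct move has length at most $s+r\le2r$. ∎

**Lemma B.2.** Conditional on the history before the round, a climb ends without a steep point with probability at most $2h/(\theta H)$.

*Proof.* Let $q_j$ be the fraction of steep points on the segment $\{p_j+thv_j:0\le t\le1\}$ of the $j$-th climbing move. This is the conditional probability that the move lands on a steep point. Such a landing ends the climb, so $\mathbb E\sum_jq_j\le1$.

We use the inequality $\|\hat a-\hat b\|\le2\|a-b\|/\|a\|$. Since $\|p_j-x\|\ge H/2$, it gives
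$$
\|\nu(p_j+thv_j)-\nu(p_j)\|\le 8\theta th/H\le\theta. \tag{3}
$$
At a point of the segment that is not steep, we therefore have $\langle\nabla f,v_j\rangle\le\theta+\theta+2\theta$. At a steep point, $\langle\nabla f,v_j\rangle\le2$. Integrating along the climb, the final point $p$ satisfies
$$
f(p)-f(x+He/2)\le4\theta H+2h\sum_jq_j.
$$

Suppose that $p$ is not steep. Then $\Lambda\in[H/2,H/2+h]$. Summing the first bound in (3) gives $\|\nu(p)-e\|\le8\theta$. Also, since $h\le\theta H$,
$$
\big|\|p-x\|-H\big|\le h+2\theta\Lambda\le3\theta H.
$$
Hence $\|p-x-He\|\le11\theta H$, and
$$
16\theta H<50\gamma H<f(x+He)-f(x+He/2)\le15\theta H+2h\sum_jq_j.
$$
Thus $\sum_jq_j>\theta H/(2h)$, and Markov's inequality completes the proof. ∎

Call a round a *mistake* if the gradient $g$ added in step 4 has $\langle g,w\rangle<\varepsilon/2$.

**Lemma B.3.** Conditional on the preceding history, the expected change of $f$ in a round is at most $-\varepsilon\ell/8+2r\,\mathbb P(\text{mistake})$.

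*Proof.* Suppose that a fraction $q$ of a segment $[a,a-\lambda w]$ has $\langle\nabla f,w\rangle<\varepsilon/2$. Integration gives $f(a-\xi\lambda w)-f(a)\le-\varepsilon\xi\lambda/2+2\lambda q$, so
$$
\mathbb Ef(a-\xi\lambda w)-f(a)\le-\varepsilon\lambda/4+2\lambda q. \tag{4}
$$
Here $q$ is also the probability that the landing point produces a mistake.

In a direct round, apply (4) with $a=x+se$ and $\lambda=r$. The claim follows from $f(a)-f(x)\le400\gamma^2r=\varepsilon r/8$ and $r\ge\ell$.

After a successful climb, apply (4) with $a=x$ and $\lambda=\ell$. After a failed climb, $f$ has increased by at most $(1+3\theta)H\le2H-\varepsilon\ell/4$. By Lemma B.2, the expected change in a climbing round is at most
$$
-\varepsilon\ell/4+2r\,\mathbb P(\text{mistake})+4h/\theta.
$$
Since $4h/\theta=\varepsilon\ell/12$, the claim follows. ∎

**Proof of Theorem 6.1.** By Lemma B.1, all gradients in $\mathcal S$ are taken within $2rn=\delta$ of $x^\circ$. Hence the output is $(\delta,\varepsilon)$-stationary. The proof of that lemma also shows that every move has length at most $2r\le\delta$.

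In a mistake, $\langle g,\bar g\rangle\le\|\bar g\|^2/2$. With $\lambda=\|\bar g\|^2/8$,
$$
\|\bar g+\lambda(g-\bar g)\|^2\le\|\bar g\|^2-\lambda\|\bar g\|^2+4\lambda^2=\|\bar g\|^2-\|\bar g\|^4/16.
$$
So each mistake increases $\|\bar g\|^{-2}$ by at least $1/16$, and a phase has at most $16/\varepsilon^2$ mistakes.

Let $Z$ be the number of completed rounds, truncated at any fixed integer. Summing Lemma B.3 and using $32r/\varepsilon^2\le n\varepsilon\ell/16$, we obtain
$$
-M\le-\frac{\varepsilon\ell}{8}\mathbb EZ+\frac{32r}{\varepsilon^2}\Big(\frac{\mathbb EZ}{n}+1\Big)\le-\frac{\varepsilon\ell}{16}(\mathbb EZ-n).
$$
Removing the truncation gives $\mathbb EZ\le n+16M/(\varepsilon\ell)=O((1+M/\delta)\varepsilon^{-7})$.

A round uses $O(\log(1/\gamma))$ comparisons. By Wald's identity, it makes $O(s/h)=O(\varepsilon^{-5/2})$ moves in conditional expectation. Multiplying these bounds proves the theorem for $L=1$, and rescaling gives the general case. ∎

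## C Proofs in Section 7

**Proof of Theorem 7.1.** For $\xi\sim\mathrm{Exp}(1)$, Fubini's theorem gives
$$
\mathbb E[f(x+\xi\Delta)-f(x)]=\int_0^\infty e^{-t}\langle\nabla f(x+t\Delta),\Delta\rangle\,dt=\mathbb E\langle\nabla f(x+\xi\Delta),\Delta\rangle.
$$
Thus $\eta\,\mathbb EL_t(U_t)=\mathbb E[f(x_{t+1})-f(x_t)]$. The total expected loss of the learner is at least $-M/\eta$.

Condition on the history before a window that starts at $x$. Put $G=\|\nabla f(x)\|_\delta$, take $u$ from Lemma A.2, and set $U=\kappa^{-1}I+(1-\kappa^{-1})uu^\top$. By Chebyshev's inequality, with probability at least $1-1/N$ the multipliers $\xi_t$ in the window sum to at most $2N$. On that event, all its iterates lie within $\delta$ of $x$, and
$$
-L_t(U)=\langle g_t,u\rangle\langle g_{t+1},u\rangle+\kappa^{-1}\langle g_{t+1},(I-uu^\top)g_t\rangle\ge G^2-L^2/\kappa.
$$
Otherwise $-L_t(U)\ge-L^2\ge G^2-2L^2$. The expected loss of the learner in the window is therefore at most
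$$
-NG^2+NL^2/\kappa+2L^2+\mathscr R_N.
$$
Sum over the windows and divide by $KN$. ∎

**Lemma C.1.** One signed step can multiply the squared distance to any given target by at most $1/(1+\vartheta^2)$.

*Proof.* Let the target be at distance $D$ in the unit direction $\nu$. Choose a sign $\varsigma$ with $\varsigma\langle\hat s,\nu\rangle\ge0$. Move by $\lambda(\varsigma\hat s+\vartheta\nu)$, where $\lambda=\vartheta D/(1+\vartheta^2)$. This is a signed step by Lemma A.1. The new squared distance is at most $(D-\lambda\vartheta)^2+\lambda^2=D^2/(1+\vartheta^2)$. ∎

**Lemma C.2.** Suppose that $\mathrm{SAMPLE}(a_0,e)$ starts within $3\eta$ of $c_0$. It makes only signed steps, and their expected number is $O(\vartheta^{-2}\beta^{-1}\log(1/\beta))$. Its final point $y$ lies within $\eta$ of $[a_0,b_0]$ and satisfies
$$
\Big|\mathbb E\langle\nabla f(y),e\rangle-\frac{f(b_0)-f(a_0)}{\eta}\Big|\le\frac{4L\sqrt\beta}{\vartheta}.
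$$

*Proof.* The last move is $-(\ell_k/\vartheta)(\hat s-t\vartheta e)$ with $|t|\le1/2$, so it is allowed by Lemma A.1.

Put $o_k=q_k-c_k$, so that $\|o_k\|\le2\beta r_k/\vartheta$. Each segment constructed at level $k$ lies within $2.5\beta r_k/\vartheta$ of $[a_k,b_k]$. These distances sum to at most $5\beta\eta/\vartheta\le\eta$, which proves the claim about the location of $y$.

For the bias, continue the construction through all levels, independently of $J$. Let $y_k$ be uniform on the middle segment at level $k$. Write $d_k=b_k-a_k$. Since $r_{k+1}=(r_k-\ell_k)/2$,
$$
d_{k+1}-r_{k+1}e=\tfrac12(d_k-r_ke)\pm o_k,
$$
where the sign is the fair coin. Hence $V_k=2^k(d_k-r_ke)$ is a martingale with $V_0=0$. Its increments have norm at most $4\beta(1-\beta)^k\eta/\vartheta$. Therefore
$$
\mathbb E\|V_k\|^2\le16\beta\eta^2/\vartheta^2,\qquad \|V_k\|\le4\eta/\vartheta. \tag{5}
$$

Let $F_k=2^k(f(b_k)-f(a_k))$. Split the increment of $f$ over the left, middle and right pieces, and average over the coin. This gives
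$$
\mathbb EF_k=\mathbb EF_{k+1}+\eta\beta(1-\beta)^k\,\mathbb E\langle\nabla f(y_k),e\rangle.
$$
Moreover, $|F_k|\le L((1-\beta)^k\eta+\|V_k\|)$. Telescope, let $k\to\infty$, and apply (5). Since $y$ has the law of $y_J$, the bias bound follows.

Finally, (5) gives $\|d_k\|\le5r_k(1-\beta)^{-k}/\vartheta$. So level $k$ begins at distance $O(\ell_k(1-\beta)^{-k}/(\beta\vartheta))$ from $c_k$. By Lemma C.1 and $\beta\le\vartheta$, it takes $O(\vartheta^{-2}(\log(1/\beta)+\beta k))$ steps. It is reached with probability $(1-\beta)^k$, and summing over $k$ gives the step count. ∎

**Proof of Theorem 7.2.** If a zero answer stops the method, continue it for the analysis with an arbitrary unit vector in place of $\hat s$. The actual output is then stationary, so bounds for the continued run apply to the actual run.

Each call to SAMPLE starts within $3\eta$ of its first midpoint. By Lemma C.2 and unbiasedness, the total expected loss of the learner is at least
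$$
-M/\eta-4KNL\sqrt\beta/\vartheta.
$$
All final sample points of a window lie within $(N+1)\eta\le\delta$ of its first point $\bar x$. Against the comparator from Lemma A.2, the conditional expected loss in that window is thus at most $-N\|\nabla f(\bar x)\|_\delta+\mathscr R_N$. Summing over the windows proves the first claim.

For the second claim, use $\mathscr R_N\le\sqrt{(L^2+\sigma^2)N}$ and take
$$
\beta=\Big(\frac{\vartheta\varepsilon}{12L}\Big)^2,\qquad N=\Big\lceil\frac{9(L^2+\sigma^2)}{\varepsilon^2}\Big\rceil,\qquad K=\Big\lceil\frac{6M}{\delta\varepsilon}\Big\rceil.
$$
Each of the three terms is at most $\varepsilon/3$. The step count is $KN$ times the bound in Lemma C.2. ∎

## D Proofs in Section 8

The proof of Theorem 8.1 has three steps. We construct a piecewise affine function, analyze descent steps on it, and then embed and smooth it.

Set
$$
C=\frac4\gamma,\qquad A=\frac{52}{\gamma^2},\qquad B=\frac{160}{\gamma^2}.
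$$
Rescaling the argument and the value of $f$ preserves (1). After adjusting $R$, we may assume that $L=225/\gamma^2$ and $M=12$.

### Step 1: The function

Let
$$
\rho=2^{-T}/20,\qquad \Gamma=C(TR+1)+1,\qquad \Sigma=\{1,1+\rho,1+2\rho,\dots\}\cap[1,1+T\Gamma].
$$
A point $x\in\mathbb R^m$ consists of two scalars $\tau,z$ and a block $y_a\in\mathbb R^{3T+1}$ for each deadline $a\in\Sigma$.

Fix numbers $\omega_a\in[0,\rho]$ and $\zeta>0$ such that $\chi:=(A+B)\zeta\le\rho$. Define
$$
Y_a=\|y_a\|_\infty,\qquad \mu_a=\min_i|y_{a,i}|,\qquad Y_{>a}=\max_{b>a}Y_b,
$$
$$
D_a=\max\{a-\tau,\ z\},\qquad \phi_a=\max_{c\le a}\{CY_c-(a-c)\}.
$$
Indices $a,b,c$ range over $\Sigma$, and an empty maximum is $0$. The function is $f_0=\min_ah_a$, where
$$
h_a=D_a+\max\{D_a-CY_a,\ 3\phi_a-A\mu_a\}+B(Y_{>a}-\zeta)_++\omega_a.
$$
We call the two arguments of the middle maximum the *wall* and the *floor*.

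The Lipschitz constant of $f_0$ is at most $1+3C+A+B\le L$. Moving by $tu$, where $u=e_z-e_\tau$, increases every $D_a$ by $t$. Hence
$$
f_0(x+tu)\ge f_0(x)+t\qquad(t\ge0). \tag{6}
$$

Outside a finite union $\mathcal H$ of hyperplanes, every maximum, minimum and absolute value above is locally equal to one of its branches. The gradients there belong to a finite set $\mathcal G$, each of whose elements involves at most three block coordinates. Both $\mathcal G$ and a bound on the number of hyperplanes can be chosen independently of $\omega$ and $\zeta$.

We use two auxiliary functions:
$$
p_a=D_a+\max\{D_a-CY_a,\ 3\phi_a\}+\omega_a,\qquad q_a=p_a+8CY_{>a}.
$$
They are $4C$-Lipschitz and $12C$-Lipschitz, respectively. Directly from the definitions,
$$
h_a\ge p_a+BY_{>a}-\chi\quad\text{if }\mu_a\le\zeta,\qquad\quad h_a\le p_a\quad\text{if }Y_{>a}\le\zeta. \tag{7}
$$

**Lemma D.1.** Suppose that at some point $|z|<\zeta$, $a-\tau+\phi_a\ge10\rho$ and $3\phi_a\ge D_a-CY_a$. Then $q_b\ge p_a$ at that point for every $b<a$.

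*Proof.* Since $CY_a\le\phi_a$, we have $D_a\le4\phi_a$. It follows that $5\phi_a\ge10\rho$ and
$$
p_a=D_a+3\phi_a+\omega_a\le7\phi_a+\rho.
$$
Let $c$ attain the maximum in $\phi_a$.

If $c\le b$, then $\phi_b\ge\phi_a+(a-b)$ and $D_b\ge D_a-(a-b)$. Thus $q_b\ge p_b\ge p_a+2(a-b)-\rho\ge p_a$.

If $c>b$, then $q_b\ge z+8CY_c\ge-\zeta+8\phi_a\ge7\phi_a+\rho\ge p_a$. ∎

### Step 2: Descent steps never reveal $z$

**Lemma D.2.** Let $k\le T$. Let $x_1,\dots,x_k\notin\mathcal H$ have norm at most $TR+1$, and put $g_t=\nabla f_0(x_t)$. Assume:

- (a) Every coordinate outside the supports of $g_1,\dots,g_{t-1}$ has absolute value less than $\zeta$ at $x_t$.
- (b) $|h_a(x_t)-h_b(x_t)|>\chi$ whenever $a\ne b$.
- (c) Every step $x_{t+1}-x_t$ satisfies (1).

Then none of $g_1,\dots,g_k$ involves the coordinate $z$.

*Proof.* Let $a_t$ be the unique minimizer of $h_a(x_t)$, and let $\Theta_t=a_t-\tau(x_t)$. Every block has $3T+1$ coordinates, so (a) gives $\mu_a(x_t)<\zeta$ for all $a$ and $t$. We prove the following by induction on $t$.

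- (i) We have $a_t\le1+t\Gamma$. The gradients $g_1,\dots,g_{t-1}$ involve only $\tau$ and blocks $b\le a_t$.
- (ii) We have $\Theta_t\ge2^{-t}-4\rho$. In particular, $\Theta_t\ge16\rho$.
- (iii) At $x_t$, every $b<a_t$ satisfies $q_b+(B-8C)Y_{a_t}\ge p_{a_t}$.

By (i) and (a), we have $|z|<\zeta$ and $Y_{>a_t}<\zeta$ at $x_t$. Together with (ii), this shows that near $x_t$ we have $D_{a_t}=a_t-\tau$, and the term with coefficient $B$ vanishes. So $g_t$ also involves only $\tau$ and blocks $b\le a_t$. The induction therefore proves the lemma.

*Base case.* At $x_1$, all coordinates are smaller than $\zeta$ in absolute value. Thus $h_1\le2(1-\tau)+\rho$, while $h_b\ge2(1-\tau)+2\rho-C\zeta$ for $b>1$. Hence $a_1=1$, and (i)–(iii) hold.

Now assume (i)–(iii) at time $t<k$. Write $a=a_t$, $x'=x_{t+1}$, $\Delta=x'-x_t$ and $s=\|\Delta\|$. By (a), we have $|z|<\zeta$ and $Y_{>a}<\zeta$ at $x'$ as well.

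*The step moves in block $a$.* Suppose first that the wall of $h_a$ is active at $x_t$. Then
$$
-g_t=2e_\tau+C\varsigma e_{a,i},
$$
where $|y_{a,i}|=Y_a$ and $\varsigma$ is the sign of $y_{a,i}$. Condition (1) gives $C\varsigma\Delta_{a,i}\ge(\gamma C-2)s=\gamma Cs/2$. Hence
$$
Y_a(x')\ge Y_a(x_t)+\gamma s/2. \tag{8}
$$

Suppose instead that the floor is active. Then $-g_t=A\varsigma e_{a,i}+v$, where $\varsigma$ is again the sign of $y_{a,i}$ and $\|v\|\le1+3C\le13/\gamma$. Condition (1) gives
$$
A\varsigma\Delta_{a,i}\ge(\gamma A-2\|v\|)s\ge\gamma As/2.
$$
In both cases,
$$
Y_a(x')\ge\gamma s/2. \tag{9}
$$

*The deadline does not decrease.* We claim that
$$
q_b+(B-8C)Y_a\ge p_a\quad\text{at }x'\text{ for all }b<a. \tag{10}
$$
The step changes $q_b-p_a$ by at most $16Cs$, and $(B-8C)\gamma/2\ge16C$. In the wall case, (10) follows from (iii) and (8). In the floor case, Lemma D.1 gives $q_b\ge p_a$ at $x_t$, and (10) follows from (9).

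For $b<a$ we have $Y_{>b}\ge Y_a$. So (7) and (10) give $h_b\ge p_a-\chi\ge h_a-\chi$ at $x'$. By (b), this forces $h_b>h_a$. Hence $a':=a_{t+1}\ge a$.

*The deadline stays ahead.* All quantities below are evaluated at $x'$. Put $S=a+\phi_a$ and $E=S-\tau$. By (9), $\phi_a\ge CY_a\ge2s$. The step increased $\tau$ by at most $s$, so
$$
E\ge\Theta_t\ge16\rho.
$$

Let $a^*$ be the smallest point of the grid $1+\rho\mathbb Z$ that is at least $S$. Then $a\le a^*\le a+\Gamma$, so $a^*\in\Sigma$. Blocks $c\le a$ contribute at most $S-a^*\le0$ to $\phi_{a^*}$, and later blocks contribute at most $C\zeta$. Therefore
$$
h_{a^*}\le2(a^*-\tau)+\rho\le2E+3\rho.
$$
For $b>a^*$, we have $h_b\ge2(b-\tau)-C\zeta>h_{a^*}$. Thus $a\le a'\le a^*$, which proves (i).

Since $a'\ge a$, we have $\phi_{a'}\ge S-a'=E-\Theta_{t+1}$. Consequently
$$
2E+3\rho\ge h_{a'}\ge\Theta_{t+1}+3(E-\Theta_{t+1})-\rho.
$$
This gives $\Theta_{t+1}\ge E/2-2\rho\ge\Theta_t/2-2\rho$, which proves (ii).

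*Property (iii) is restored.* If $a'=a$, it is (10). Suppose that $a'>a$. For $a\le b<a'$, (7) and (b) give
$$
q_b\ge p_b\ge h_b>h_{a'}+\chi\ge p_{a'}.
$$
In particular, $p_a>p_{a'}$.

We next show that $3\phi_a\ge D_a-CY_a$. Since $D_a=\max\{a-\tau,z\}\le\Theta_{t+1}-\rho$, the opposite inequality would imply
$$
p_a\le2D_a+\rho\le2\Theta_{t+1}-\rho\le2\Theta_{t+1}-CY_{a'}\le p_{a'},
$$
a contradiction. As $E\ge16\rho$, Lemma D.1 applies at $x'$. It gives $q_b\ge p_a>p_{a'}$ for $b<a$. This proves (iii). ∎

### Step 3: Embedding and smoothing

**Proof of Theorem 8.1.** Draw independently:

- each $\omega_a$, uniformly from $[0,\rho]$;
- a shift $\bar x$, uniformly from the ball of radius $\zeta/2$ in $\mathbb R^m$;
- a uniformly random matrix $U\in\mathbb R^{d\times m}$ with orthonormal columns.

Let $\psi$ be a smooth symmetric probability density supported in the ball of radius $\iota\le1/(2L)$. Define
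$$
f(X)=\big(\max\{f_0,-8\}*\psi\big)(U^\top X+\bar x).
$$
This function is $C^\infty$ and $L$-Lipschitz. Also, $\inf f\ge-8$ and $f(0)\le2(1+\zeta)+\rho+1/2\le4$. So Assumption 4.1 holds.

Fix a method and condition on its seed. A *transcript* is a sequence of at most $T$ pairs, each consisting of some $g\in\mathcal G$ and one bit. Feed the method the vectors $Ug$ and the bits of a transcript. This determines its next iterate and, for length $T$, its output. Call these points $X$ *candidates*, and associate with each the point $x=U^\top X+\bar x$.

Every such point has $\|x\|\le TR+1$. The number $W$ of candidates is bounded independently of $\zeta$, $\iota$ and $d$. A candidate does not depend on $\omega$, on $\bar x$, or on any column $U_i$ whose index is outside the supports in its transcript. We now choose the remaining parameters in order.

1. Given $U$ and $\bar x$, the randomness of $\omega$ gives $\mathbb P(|h_a(x)-h_b(x)|\le\chi)\le2\chi/\rho$ for each candidate and each $a\ne b$. Choose $\zeta$ so that $2W|\Sigma|^2\chi/\rho\le\alpha/3$.

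2. Let $i$ be outside the supports in the transcript of $X$. Given the other columns, $U_i$ is uniform on the unit sphere of a subspace of dimension $d-m+1$. Thus
$$
\mathbb E\langle U_i,X\rangle^2\le\frac{(TR)^2}{d-m+1}.
$$
Choose $d$ so large that, with probability at least $1-\alpha/3$, all these inner products are smaller than $\zeta/2$ in absolute value.

3. The shift $\bar x$ has a bounded density and is independent of $\mathcal H$ and of the candidates. Choose $\iota$ so small that, with probability at least $1-\alpha/3$, every associated point $x$ is at distance more than $2\iota$ from $\mathcal H$.

These choices do not depend on the method. With probability at least $1-\alpha$, no candidate has a near-tie as in item 1, and the events in items 2 and 3 hold. We work on this event.

Consider a candidate whose transcript does not involve $z$. At its associated point, $|z|<\zeta$ and every $\mu_a<\zeta$. Hence
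$$
f_0(x)\ge-(A+1)\zeta\ge-1. \tag{11}
$$
The truncation at $-8$ is therefore inactive within distance $2\iota$ of $x$. By item 3, $f_0$ is affine there. So $\nabla f(X)=U\nabla f_0(x)$.

We now follow the actual run on $f$. Its first iterate is the candidate with the empty transcript. Suppose that its first $t\le T$ iterates are candidates whose transcripts do not involve $z$. Their associated points satisfy (a) and (b) of Lemma D.2, by items 2 and 1. They also satisfy (c), because
$$
\langle-g_j,U^\top\Delta_j\rangle=\langle-Ug_j,\Delta_j\rangle\ge\gamma\|g_j\|\|\Delta_j\|\ge\gamma\|g_j\|\|U^\top\Delta_j\|.
$$
By Lemma D.2, the $t$-th gradient does not involve $z$. The next iterate is therefore again such a candidate, whatever bit the method receives. By induction, (11) holds at all iterates and at the output.

Let $X$ be any of these points, with associated point $x$. Within distance $6/L+\iota$ of $x$, we have $f_0\ge-7.5$, so the truncation is inactive. By (6),
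$$
\langle\nabla f(X'),Uu\rangle\ge1\qquad\text{whenever }\|X'-X\|\le \frac6L=\frac{M}{2L}.
$$
This inequality is preserved under convex combinations of gradients, and $\|Uu\|=\sqrt2$. Therefore
$$
\|\nabla f(X)\|_{M/(2L)}\ge\frac1{\sqrt2}=\frac{\gamma^2L}{225\sqrt2}\ge\frac{\gamma^2L}{320}.\qquad\blacksquare
$$
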